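# When Model Noise Is Independent of the Heavy Tail: Minimax Rates for Selection without Shared Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared inputs can make it easier to select the model with the smallest Expected Shortfall (ES). Let $x=\log K/n$, for $K$ candidates and $n$ observations per model. A recent theorem shows that, under heavy tails, giving up shared inputs raises the minimax regret from $\sqrt x$ to $x^\gamma$, with $\gamma<1/2$. Its hard instances make the models differ only on a rare tail component. We determine how much of this separation remains without that dependence.

Each loss is the sum of a shared component with bounded $p$th moment, $1<p<2$, and model noise that is independent of it and bounded in $L^r$, $2\le r\le\infty$. The distributions are unknown and the moment bounds are known. For $K\ge8$ and small $x$, we prove matching upper and lower bounds for independent evaluation. For finite $r$, the rate is $x^{(r-1)/(2r-p)}$, strictly between the two earlier rates. For bounded model noise, it is

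$$\sqrt x\,\left(\frac{\log(1/x)}{\log\log(1/x)}\right)^{1-p/2}.$$

If the model noise is bounded and the shared component is nonnegative, the rate is $\sqrt x$, and the separation disappears. An additional, arbitrarily dependent term with $L^r$ norm at most $b=O(1)$ adds $b^{1-2\gamma}x^\gamma$ to each rate. This recovers the earlier rate at $b\asymp1$.

## 1 Introduction

An input that is hard for one model is often hard for all of them. Evaluating every model on the same inputs cancels much of this shared variation. When the models have been evaluated on separate samples, that cancellation is unavailable. We ask how much of it can be recovered by deconvolution.

Anonymous (2026), which we call the source paper, quantifies the cost of separate samples for ES selection. It assumes that a reference loss has a bounded $p$th moment, $1<p<2$, and that each candidate differs from the reference by a bounded amount in $L^r$, $r\ge2$. With $x=\log K/n$, the minimax regret is of order $\sqrt x$ under synchronized evaluation and $x^\gamma$ under independent evaluation, where

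$$\gamma=\frac{p(1-1/r)}{p+2-2p/r}<\frac12 .$$

The source paper illustrates this result by writing each loss as $H+U_j$, a shared component plus model noise. In its synchronized hard family and its Pareto experiment, $U_j$ is independent of $H$. Its lower bounds for independent evaluation instead use contrasts that vanish outside a rare tail component of $H$. They therefore leave open whether any separation exists when the model noise is independent of the shared component.

We answer this question with matching bounds. Write $\Lambda(x)=\log(1/x)/\log\log(1/x)$. The synchronized rate is $\sqrt x$ in every row below.

| Model noise | Shared component | Rate under independent evaluation |
|---|---|---|
| Arbitrary dependence, in $L^r$ (source paper) | Real-valued | $x^\gamma$ |
| Independent of $H$, in $L^r$, $r<\infty$ | Real-valued or nonnegative | $x^{(r-1)/(2r-p)}$ |
| Independent of $H$, bounded | Real-valued | $\sqrt x\,\Lambda(x)^{1-p/2}$ |
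| Independent of $H$, bounded | Nonnegative | $\sqrt x$ |

The separation thus persists on a much smaller class, but with a different size. The last two rows differ only in the lower tail of $H$, although ES is an upper-tail functional.

Our main theorem also permits a dependent term of any size up to the noise bound, and gives the full transition to the first row. Further results show that a separation holds for one fixed, known shared distribution, and that winsorization cannot attain the new rates for bounded noise.

## 2 Loss Classes and Evaluation Experiments

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. For an integrable loss $L$, the Rockafellar–Uryasev (RU) formula is

$$\mathrm{ES}_\alpha(L)=\min_{t\in\mathbb R}\{t+\tau^{-1}\mathbb E(L-t)_+\}. \tag{1}$$

Its minimizers are the $\alpha$-quantiles of $L$ (Rockafellar & Uryasev, 2002). Model $0$ is the reference and models $1,\dots,K$ are the candidates. Write $\rho_j=\mathrm{ES}_\alpha(L_j)$ and $\theta_j=\rho_j-\rho_0$.

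**Loss classes.** Fix $1<p<2$, $2\le r\le\infty$, and $M_0,B>0$. For $0\le b\le B$, let $\mathcal A_K(b)$ consist of the laws of $(L_0,\dots,L_K)$ that admit a representation

$$L_j=H+U_j+V_j,\qquad \mathbb E|H|^p\le M_0,\quad \|U_j\|_{L^r}\le B,\quad \|V_j\|_{L^r}\le b, \tag{2}$$

with each $U_j$ independent of $H$. The $V_j$ may depend on everything else. No term needs to be centered or to have a density, and the three terms are not observed separately. The subclass $\mathcal A_K^+(b)$ also requires $H\ge0$.

The source class $\mathcal P_{K,p,r}(M_0,B)$ requires $\mathbb E|L_0|^p\le M_0$ and $\|L_j-L_0\|_{L^r}\le B$. Taking $H=L_0$ for the first inclusion and using the triangle inequality for the second gives

$$\mathcal P_{K,p,r}(M_0,B)\subseteq\mathcal A_K(B)\subseteq\mathcal P_{K,p,r}\big((M_0^{1/p}+2B)^p,\,4B\big). \tag{3}$$

**Evaluation and risk.** The synchronized experiment provides $n$ i.i.d. copies of the loss vector. The independent experiment provides $K+1$ mutually independent samples, each containing $n$ i.i.d. draws from one marginal. For either experiment $\mathsf e$ and a class $\mathcal C$, set

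$$\mathfrak R_{\mathsf e}(n,K;\mathcal C)=\inf_{\widehat j}\ \sup_{P\in\mathcal C}\ \mathbb E\Big[\rho_{\widehat j}-\min_{1\le j\le K}\rho_j\Big].$$

Selectors may be randomized. Throughout, with $1/\infty=0$,

$$x=\frac{\log K}{n},\qquad a=p(1-1/r),\qquad d=2-p+2a,\qquad \gamma=a/d .$$

Unless stated otherwise, constants depend only on $(\alpha,p,r,M_0,B)$. This includes those implicit in $\lesssim$ and $\asymp$. They never depend on $b$, $n$, or $K$.

## 3 Main Minimax Results

Define three cases and their rates:

$$\varphi_p(x)=\begin{cases}
x^{(r-1)/(2r-p)}, &\text{(I)}\quad r<\infty,\ \ \mathcal C=\mathcal A_K(b)\text{ or }\mathcal A_K^+(b),\\[2pt]
\sqrt x\,\Lambda(x)^{1-p/2}, &\text{(II)}\quad r=\infty,\ \ \mathcal C=\mathcal A_K(b),\\[2pt]
\sqrt x, &\text{(III)}\quad r=\infty,\ \ \mathcal C=\mathcal A_K^+(b).
\end{cases}$$

**Theorem 1 (Minimax regret).** *There is a constant $x_0>0$ such that, in each case, for all $K\ge8$, $x\le x_0$, and $b\in[0,B]$,*

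$$\mathfrak R_{\rm sync}(n,K;\mathcal C)\asymp\sqrt x,\qquad
\mathfrak R_{\rm ind}(n,K;\mathcal C)\asymp\varphi_p(x)+b^{1-2\gamma}x^\gamma. \tag{4}$$

*The lower bounds remain valid when $L_0=H$, the law of $H$ is given to the selector, and $H,U_1,\dots,U_K$ are mutually independent.*

**Interpretation.** For finite $r$, the identity $rd-p(2r-p)=(2-p)(r-p)$ and the condition $p<2$ give

$$\gamma<\frac{r-1}{2r-p}<\frac12 .$$

As $x\to0$, the minimax regret therefore has the source order $x^\gamma$ exactly when $b$ stays bounded away from zero. It has the synchronized order exactly when case III holds and $b=O(\sqrt x)$.

The hard shared distribution in Theorem 1 changes with $n$ and $K$, as it does in the source paper. Almost the same lower bounds hold without this freedom.

**Theorem 2 (One fixed shared distribution).** *Consider case I or II with $b=0$, and fix $p'\in(p,2)$. There is a law of $H$, independent of $n$ and $K$, with the following property. On the subclass where $L_0=H$ has this law, the minimax regret under independent evaluation is at least $c\,\varphi_{p'}(x)$ for all $K\ge8$ and $x\le x_0'$. The constants $c,x_0'>0$ may also depend on $p'$.*

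For bounded noise, retuning the source paper's estimator does not give the improvement.

**Proposition 3 (Winsorization retains the slower rate).** *Let $r=\infty$ and fix $K\ge2$. For all large $n$, there is a law in $\mathcal A_K^+(0)$ with the following property under independent evaluation. Ranking candidates by the empirical ES of their winsorized losses $L\wedge T$ has expected regret at least $c\,n^{-p/(p+2)}$. This holds for every common threshold $T\in(0,\infty]$, even one chosen from the data. It also holds for the source paper's symmetric cross-fitted winsorized selector.*

## 4 Why Independent Model Noise Changes the Rate

**Moderate losses determine the remote contrast.** Let $S_j$ be the survival function of $L_j$. The difficult part of $\theta_j$ is $\int_0^\infty(S_j-S_0)$. For the thresholds we use, the data determine these functions in $L^1$, over any set of length $T$, with error of order $T^{1-p/2}\sqrt x$. Winsorization discards the integral beyond $T$, at a cost of $T^{-a}$.

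When $b=0$, the difference $S_j-S_0$ is the law of $H$ convolved with $S_{U_j}-S_{U_0}$. The characteristic function of $H$ is bounded away from zero near the origin, uniformly over the class. We can therefore invert the convolution at low frequencies, which suffices to reconstruct the discarded integral. The residual error is $T^{1-r}$ for finite $r$ and $e^{-cT\log T}$ for bounded noise. Balancing it against the sampling error gives the rates in cases I and II.

**Small shifts can imitate a large shift.** For finite $r$, the lower bound gives the model noise a rare jump of size $T$. The heavy tail of $H$ hides this jump.

Bounded noise cannot jump that far. However, if $H$ has a sufficiently smooth density, a signed combination of shifts in $[0,1]$ can imitate a shift by $T$. Its coefficients have size at most $e^{CT\log T}$. A perturbation of size about $\sqrt x$ can absorb them while keeping all probabilities nonnegative, provided $T\le c\Lambda(x)$.

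**A lower endpoint prevents the imitation.** If $H\ge0$, its characteristic function is bounded and analytic in a half-plane. It then cannot be very small in logarithmic average. This gives a Lipschitz inversion bound for bounded noise, so a constant $T$ suffices when $b=0$.

## 5 Related Work

**Heavy-tailed selection.** The closest work is Anonymous (2026). We use its two experiments, its synchronized upper bound, and its Fano reduction. Our treatment of $V_j$ adapts its truncation-bias bound and its Appendix G.2 construction. Bubeck et al. (2013), Agrawal et al. (2021), and van Parys & Zwart (2026) study means or tail risk under moment conditions on individual distributions. When the $U_j$ are constants and $b=0$, our model reduces to the classical shift model of Hodges & Lehmann (1963). Here their entire distributions are unknown.

**Deconvolution.** Butucea & Comte (2009) and Pensky (2017) study linear functionals under a fixed, known error law. Neumann (1997) studies density deconvolution with an additional sample of errors. Powers of $\log n/\log\log n$ occur in density estimation with unknown errors (Gassiat et al., 2022; Capitao-Miniconi et al., 2024). Those analyses, like ours, approximate entire characteristic functions by polynomials. In our problem, $H$ plays the role of the error and has no smoothness assumption. The logarithmic factor multiplies a parametric rate, and its exponent is set by the moment order of $H$. We know of no earlier result giving the independent rates in (4) for $b=o(1)$.

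**Analytic tools.** We use the Neumann-series proof of Wiener's lemma, Ehrenpreis cutoffs (Hörmander, 1990), Bernstein's polynomial growth bound, and the Poisson inequality for bounded analytic functions (Koosis, 1988). Imitating a large translation by small ones is the superoscillation idea of Aharonov et al. (1990). Our selector uses the minimum-distance principle (Wolfowitz, 1957), analyzed through a modulus of continuity in the spirit of Donoho & Liu (1991).

## 6 Scope and Conclusion

Within model (2), three features can make independent evaluation slower. Dependence on the shared component produces the source exponent. Independent model noise with only a finite moment bound produces a smaller polynomial loss. A shared component with an unrestricted lower tail produces a logarithmic loss, even for bounded independent noise. When all three are absent, the two designs have the same minimax rate.

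**Limitations and future work.** Our selector uses the class parameters, including $b$. We do not claim that it is computationally efficient, and its constants may be large. Independence of the model noise is a substantive assumption; for example, absolute prediction errors need not satisfy it. We do not treat adaptation to unknown $b$ or sequential allocation.

## A Proof Map and Notation

Appendix B bounds the sampling error and proves the deconvolution inequality. Appendix C proves the upper bounds in Theorem 1. Appendix D proves its lower bounds and Theorem 2. Appendix E proves Proposition 3.

Write $S_L(y)=\mathbb P(L>y)$ and $\mathcal Ff(z)=\int e^{izy}f(y)\,dy$. For a finite signed measure $\sigma$, let $\|\sigma\|$ be its total variation norm. For $T\ge1$ and $t>0$, define

$$\|f\|_{(T)}=\sup_{|E|\le T}\int_E|f|,\qquad \operatorname{tail}_t(f)=\int_{|y|>t}|f(y)|\,dy,$$

where $|E|$ is Lebesgue measure. We use $\|f\|_{(T)}\le\|f\|_1$ and the following inequalities:

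$$\|\sigma*f\|_{(T)}\le\|\sigma\|\,\|f\|_{(T)}, \tag{5}$$

$$\int|f\omega|\le\big(\|\omega\|_\infty+\|\omega\|_1/T\big)\|f\|_{(T)}, \tag{6}$$

$$\operatorname{tail}_{2t}(\sigma*f)\le\|\sigma\|\operatorname{tail}_t(f)+|\sigma|(\{|y|>t\})\,\|f\|_1. \tag{7}$$

Translation invariance gives (5). For (6), apply $\int_E|f|\le(1+|E|/T)\|f\|_{(T)}$ to the level sets of $|\omega|$ and integrate. For (7), note that $|y+z|>2t$ requires $|y|>t$ or $|z|>t$.

## B Shared Technical Lemmas

In (2), both $L_j$ and $H+U_j$ have uniformly bounded $p$th moments. Let $\widehat S_j$ be the empirical survival function of model $j$, and put $\bar S_j=S_{H+U_j}$.

**Lemma 4 (Sampling error).** *For $K\ge2$ and $T\ge1$,*

$$\mathbb E\max_{0\le j\le K}\|\widehat S_j-S_j\|_{(T)}\lesssim T^{1-p/2}\sqrt x+Tx .$$

*Proof.* Fix $j$ and $t\ge1$. Put $u=S_j(t)\lesssim t^{-p}$, and let $N$ count the observations above $t$. Given $N$, these observations are i.i.d. from the conditional law.

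The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality bounds the uniform error of their empirical distribution function by $\sqrt{z/(2N)}$, with probability at least $1-2e^{-z}$ (Massart, 1990). On that event,

$$\sup_{y\ge t}|\widehat S_j(y)-S_j(y)|\le|N/n-u|+\sqrt{Nz/2}\,/n .$$

This also holds when $N=0$. Bernstein's inequality gives $|N/n-u|\le\sqrt{2uz/n}+z/n$ with probability at least $1-2e^{-z}$. On both events, the supremum is at most $C(\sqrt{uz/n}+z/n)$.

The lower tail is treated in the same way. A union bound and integration in $z$ give

$$\mathbb E\max_j\sup_{|y|\ge t}|\widehat S_j(y)-S_j(y)|\lesssim t^{-p/2}\sqrt x+x .$$

DKW also gives $\mathbb E\max_j\|\widehat S_j-S_j\|_\infty\lesssim\sqrt x$. Since $p<2$, the lemma follows from

$$\|f\|_{(T)}\le2\|f\|_\infty+2\int_1^T\sup_{|y|\ge t}|f(y)|\,dt+T\sup_{|y|\ge T}|f(y)|.\qquad\square$$

**Lemma 5 (The dependent term).** *The function $R_j=S_j-\bar S_j$ satisfies $\|R_j\|_1\le b$ and $\operatorname{tail}_t(R_j)\lesssim bt^{-a}$ for $t\ge1$.*

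*Proof.* The quantity $|R_j(y)|$ is at most the probability that $y$ lies between $H+U_j$ and $L_j$. Integration gives the first bound, and also

$$\operatorname{tail}_t(R_j)\le\mathbb E\big[|V_j|\,\mathbf 1\{\max(|L_j|,|H+U_j|)>t\}\big].$$

Hölder's and Markov's inequalities give the second. $\square$

### B.1 A Deconvolution Inequality

For a sufficiently small constant $c_1>0$, set

$$\beta(T)=T^{1-r}\ \text{ in case I},\qquad \beta(T)=e^{-c_1T\log T}\ \text{ in case II},\qquad \beta(T)=0\ \text{ in case III}.$$

**Lemma 6 (Control of the remote tail).** *There are a constant $T_0\ge2$ and a Schwartz function $k_0$ with the following property. In each case, for every $T\ge T_0$, there is a real function $k$ with $\int k=1$ and $|k|\le|k_0|$ such that*

$$\operatorname{tail}_{2T}(k*\eta*G)\lesssim T^{-p}\|\eta*G\|_{(T)}+\beta(T). \tag{8}$$

*Here $\eta$ is any admissible law of $H$, and $G=S_X-S_{X'}$ for any variables with $\|X\|_{L^r},\|X'\|_{L^r}\le3B$.*

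*Proof.* **Local inverse.** Fix a real Schwartz function $\chi$ with $\mathcal F\chi=1$ on $[-3,3]$. Put

$$t_0=\min\Big\{\frac18,\ \frac1{12B},\ \frac1{2M_0^{1/p}\|\chi'\|_1}\Big\},\qquad \chi_0(y)=t_0\chi(t_0y).$$

The function $\psi=\chi_0-\eta*\chi_0$ satisfies $\|\psi\|_1\le\mathbb E|H|\,\|\chi_0'\|_1\le1/2$. Hence the measure $w=\delta_0+\sum_{l\ge1}\psi^{*l}$ has $\|w\|\le2$, and $\mathcal Fw\cdot\mathcal F\eta=1$ on $[-3t_0,3t_0]$.

**Cutoffs.** Fix an even smooth function $\zeta_0:\mathbb R\to[0,1]$ that equals one for $|t|\le3t_0/2$ and vanishes for $|t|\ge5t_0/2$. Let $\zeta_m$ be its convolution with $m$ copies of the uniform density on $[-t_0/(2m),t_0/(2m)]$. Then $\zeta_m=1$ on $[-t_0,t_0]$, and its support lies in $[-3t_0,3t_0]$. Placing each derivative on a different uniform factor gives

$$\|\zeta_m^{(l)}\|_\infty\le(2m/t_0)^l,\qquad 0\le l\le m. \tag{9}$$

Set $k_m=\mathcal F^{-1}\zeta_m$. This is $k_0$ multiplied by a real characteristic function, so $|k_m|\le|k_0|$. Also $\int k_m=\zeta_m(0)=1$. We take $k=k_m$, with $m$ chosen below.

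Write $\nu=\|\eta*G\|_{(T)}$ and $\Gamma=k*G\in L^1$. Since $\Gamma=(k*w)*(\eta*G)$, inequality (5) gives

$$\|\Gamma\|_1\le4\|k_0\|_1\nu+\operatorname{tail}_T(\Gamma). \tag{10}$$

It suffices to prove

$$\operatorname{tail}_T(\Gamma)\lesssim T^{-2}\nu+\beta(T). \tag{11}$$

Indeed, (7) bounds the left side of (8) by $\operatorname{tail}_T(\Gamma)+M_0T^{-p}\|\Gamma\|_1$.

**Case I.** Take $m=1$. We have $\|G\|_1\le6B$ and, by Markov's inequality, $|G(y)|\le(3B/|y|)^r$. Inequality (7) and the rapid decay of $k_0$ give $\operatorname{tail}_T(\Gamma)\lesssim T^{1-r}$.

**A bound for cases II and III.** Now $|G|\le1$ and $G$ is supported in $[-3B,3B]$. Thus $g=\mathcal FG$ is entire. Put $g^*=\sup_{|z|\le4t_0}|g(z)|$.

Cauchy's estimate gives $|g^{(l)}(t)|\le g^*(m/t_0)^l$ for real $|t|\le3t_0$ and $l\le m$. By (9) and the Leibniz rule, $|(\zeta_mg)^{(m)}|\le g^*(3m/t_0)^m$. Fourier inversion and $m$ integrations by parts give $|\Gamma(y)|\le t_0g^*\{3m/(t_0|y|)\}^m$. Therefore, for $m\ge2$,

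$$\operatorname{tail}_T(\Gamma)\le Tg^*\Big(\frac{3m}{t_0T}\Big)^m. \tag{12}$$

**Case II.** Let $g_m$ be the Taylor polynomial of $g$ at zero of degree $m-1$. Since $|g^{(l)}(0)|\le6B(3B)^l$ and $12Bt_0\le1$,

$$\sup_{|z|\le4t_0}|g(z)-g_m(z)|\le12B/m!.$$

On $[-t_0,t_0]$ we have $g=\mathcal F\Gamma$, so $|g_m|\le\|\Gamma\|_1+12B/m!$ there.

Bernstein's growth bound states that a polynomial of degree at most $m$, bounded by one on $[-1,1]$, is bounded at $z$ by $\max_\pm|z\pm\sqrt{z^2-1}|^m$. For $|z|\le4$, this is at most $9^m$. After rescaling, we obtain

$$g^*\le9^m\big(\|\Gamma\|_1+24B/m!\big).$$

Choose $m=\lfloor t_0T/54\rfloor$. For large $T_0$, we have $m\ge2$ and $T2^{-m}\le T^{-2}$. Then (12) gives

$$\operatorname{tail}_T(\Gamma)\le T^{-2}\big(\|\Gamma\|_1+24B/m!\big).$$

Insert (10) and move $T^{-2}\operatorname{tail}_T(\Gamma)$ to the left. This proves (11), because $1/m!\le e^{-c_1T\log T}$ for suitable $c_1$ and $T_0$.

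**Case III.** Let $\Pi_z$ be the Poisson probability measure on the line $\operatorname{Im}=1$, seen from a point $z$ off that line. Its density at $t+i$ is $|1-\operatorname{Im}z|/(\pi|t+i-z|^2)$. We use the Poisson inequality

$$\log|F(z)|\le\int\log|F|\,d\Pi_z .$$

It holds when $F$ is bounded and analytic in the half-plane containing $z$ and continuous up to that line.

Because $H\ge0$, the function $\phi(z)=\mathbb Ee^{izH}$ is analytic and bounded by one for $\operatorname{Im}z>0$. The Poisson and Jensen inequalities give

$$\int\log\frac1{|\phi|}\,d\Pi_{2i}\le-\log\mathbb Ee^{-2H}\le2M_0^{1/p}. \tag{13}$$

The function $\eta*G$ vanishes below $-3B$. Hence, on the line $\operatorname{Im}=1$, inequality (6) gives

$$|\phi g|\le\int_{-3B}^\infty e^{-y}|(\eta*G)(y)|\,dy\le2e^{3B}\nu .$$

If $\nu=0$, this forces $g=0$. Otherwise, apply the Poisson inequality to $e^{-3iBz}g(z)$, which is bounded on $\operatorname{Im}z\le1$. For $|z|\le1/2$, this yields

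$$\log|g(z)|\le C+\log\nu+\int\log\frac1{|\phi|}\,d\Pi_z .$$

The integrand is nonnegative, and $\Pi_z\le C\Pi_{2i}$ for these $z$. By (13), $g^*\lesssim\nu$. Taking $m=3$ in (12) proves (11). $\square$

## C Fixed-Budget Upper Bounds

Let $\mathcal S$ be the set of pairs $(S_0,S_1)$ arising from the chosen class with $K=1$. Each pair determines its relative ES, denoted by $\theta$.

**Proposition 7 (Stability of relative ES).** *Let $T\ge T_0$. Suppose that two pairs in $\mathcal S$ satisfy $\|S_j-S_j'\|_{(T)}\le\varepsilon$ for $j=0,1$. Then*

$$|\theta-\theta'|\lesssim\varepsilon+bT^{-a}+\beta(T).$$

*Proof.* The moment bound places all $\alpha$-quantiles in a fixed interval $[-Q,Q]$. By (1),

$$\rho_j=\frac1\tau\int_0^\infty S_j+\min_{|t|\le Q}\Big\{t-\frac1\tau\int_0^tS_j\Big\}.$$

Replacing $S_j$ by $S_j'$ changes the minimum by $O(\varepsilon)$. It remains to bound $\int_0^\infty D$, where

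$$D=(S_1-S_0)-(S_1'-S_0')\in L^1,\qquad \|D\|_{(T)}\le2\varepsilon .$$

Fix representations (2) of both pairs. Let $\eta$ and $\mu_j$ be the laws of $H$ and $U_j$, and put $J=S_{U_1}-S_{U_0}$. Primes denote the same objects for the second pair. Independence gives

$$D=\bar D+R,\qquad \bar D=\eta*J-\eta'*J',\qquad R=R_1-R_0-R_1'+R_0'.$$

**Step 1: reduce to a smoothed remote integral.** Take $k$ from Lemma 6 and put $\kappa=k*\mu_0*\mu_0'$. Then $\int\kappa=1$. Since $r\ge2$, also $\int(1+y^2)|\kappa(y)|\,dy\lesssim1$.

Let $\omega$ be zero below $2T$, one above $3T$, and linear in between. Then

$$\int_0^\infty D-\int\omega\,(\kappa*D)=\int D(y)\Big[\int\kappa(z)\{\mathbf 1_{\{y>0\}}-\omega(y+z)\}\,dz\Big]dy .$$

The bracket has supremum norm $O(1)$ and $L^1$ norm at most $\int|\kappa(z)|(3T+|z|)\,dz\lesssim T$. By (6), the displayed difference is $O(\varepsilon)$.

Moreover, (7), Lemma 5, and $a<2$ give

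$$\Big|\int\omega\,(\kappa*R)\Big|\lesssim bT^{-a}+bT^{-2}\lesssim bT^{-a}.$$

Only $\int\omega\,(\kappa*\bar D)$ remains.

**Step 2: separate the noise laws from the reference law.** Define

$$G=\mu_0*(\mu_0'*J-\mu_0*J'),\qquad \sigma=\eta*\mu_0-\eta'*\mu_0'.$$

Expanding the convolutions verifies the identity

$$\mu_0*\mu_0'*\bar D=\eta*G+\sigma*\mu_0*J'. \tag{14}$$

Two terms cancel in $G$, leaving the difference between the survival functions of $\mu_0*\mu_0'*\mu_1$ and $\mu_0*\mu_0*\mu_1'$. Thus $G$ is admissible in Lemma 6.

Put $\Sigma(y)=\sigma((y,\infty))$. Then

$$\Sigma=(S_0-S_0')-(R_0-R_0'). \tag{15}$$

We also have $\sigma*J'=(\mu_1'-\mu_0')*\Sigma$, since both sides are the survival function of the signed measure $\sigma*(\mu_1'-\mu_0')$.

Lemma 5 gives $\|\Sigma\|_{(T)}\le\varepsilon+2b$ and $\|\bar D\|_{(T)}\le2\varepsilon+4b$. By (5) and (14), $\|\eta*G\|_{(T)}\le4\varepsilon+8b$. Lemma 6 and $p\ge a$ now yield

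$$\Big|\int\omega\,(k*\eta*G)\Big|\lesssim\varepsilon+bT^{-a}+\beta(T).$$

**Step 3: bound the reference error.** Let $\Gamma'=k*\mu_0*J'$. We have $\|J'\|_1\le2B$ and $\int|yJ'(y)|\,dy\le B^2$. Hence $\int(1+|y|)|\Gamma'(y)|\,dy\lesssim1$. Fubini's theorem gives

$$\int\omega\,(\sigma*\Gamma')=\frac1T\int_{2T}^{3T}(\Gamma'*\Sigma)(t)\,dt .$$

By (5), the first term in (15) contributes $O(\varepsilon/T)$. By (7) and Lemma 5, the second contributes at most

$$CT^{-1}(bT^{-a}+bT^{-1})\lesssim bT^{-a}.$$

Convolving (14) with $k$ and combining Steps 2 and 3 completes the proof. $\square$

**The selector.** The set $\mathcal S$ is separable in coordinatewise $L^1$ distance, because subtracting $\mathbf 1_{\{y<0\}}$ embeds it in $L^1\times L^1$. Fix a dense sequence. For each candidate $j$, take the first pair $(S_0',S_1')$ in this sequence for which

$$\max\big\{\|S_0'-\widehat S_0\|_{(T)},\ \|S_1'-\widehat S_j\|_{(T)}\big\}$$

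is within $\sqrt x$ of its infimum over the sequence. This choice is measurable, since each distance is continuous in the data. Let $\widehat\theta_j$ be the relative ES of that pair. Select the smallest index minimizing $\widehat\theta_j$.

**Upper bounds in Theorem 1.** The true pair $(S_0,S_j)$ belongs to $\mathcal S$. Its distance from the fitted pair is therefore at most $2\max_l\|\widehat S_l-S_l\|_{(T)}+\sqrt x$. Regret is at most $2\max_j|\widehat\theta_j-\theta_j|$. Lemma 4 and Proposition 7 give, for all $T\ge T_0$,

$$\mathfrak R_{\rm ind}\lesssim T^{1-p/2}\sqrt x+Tx+bT^{-a}+\beta(T). \tag{16}$$

Choose

$$T=\max\{T_0,\ T_1,\ (b^2/x)^{1/d}\},$$

where $T_1$ is $x^{-1/(2r-p)}$, $C_1\Lambda(x)$, or $1$ in cases I, II, and III, respectively. In case II, take $C_1$ large enough that $\beta(T_1)\le\sqrt x$ for small $x$. Substitution gives

$$\beta(T)\le\varphi_p(x),\qquad bT^{-a}\le b^{1-2\gamma}x^\gamma,\qquad T^{1-p/2}\sqrt x\lesssim\varphi_p(x)+b^{1-2\gamma}x^\gamma .$$

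Since $d>p$ and $2r-p>p$, we have $T^px\lesssim1$. Thus $Tx\lesssim T^{1-p/2}\sqrt x$, and the independent upper bound follows.

Theorem 1 of the source paper bounds synchronized regret on each fixed class $\mathcal P_{K,p,r}$ by $C\sqrt{\log(2K)/n}$ whenever $n\ge C\log(2K)$. By (3), that bound applies to all our classes. $\square$

## D Matching Lower Bounds

Put $\bar b=b/B\le1$. Every construction below has $L_0=H$, $\|U_j\|_{L^r}\le1$, $\|V_j\|_{L^r}\le\bar b$, and $\mathbb E|H|^p\le C_p$ for a fixed constant $C_p$. Multiplying all variables by $\min\{B,(M_0/C_p)^{1/p}\}$ places the construction in the prescribed class. This changes regret only by that factor. We always take $H,U_1,\dots,U_K$ mutually independent.

**Lemma 8 (Fano reduction).** *Let $K\ge8$, and suppose that two loss laws satisfy*

$$\mathrm{ES}_\alpha(P^\circ)-\mathrm{ES}_\alpha(P^-)\ge\Delta>0,\qquad \chi^2(P^-\|P^\circ)\le x/8 .$$

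*Under hypothesis $v\in\{1,\dots,K\}$, let candidate $v$ have law $P^-$ and all other candidates have law $P^\circ$. Let the reference law be the same under every hypothesis. Under independent evaluation, every selector then has expected regret at least $\Delta/2$ for some $v$.*

*Proof.* Compare each observation law with the one in which all candidates have law $P^\circ$. The KL divergence is at most $n\chi^2(P^-\|P^\circ)\le(\log K)/8$. This also bounds the mutual information between a uniform $v$ and the data. By Fano's inequality, the average error probability is at least $1-1/8-\log2/\log K\ge1/2$. $\square$

### D.1 The Square-Root Term and the Dependent Term

Take $H=0$ and all $V_j=0$. Let the candidate noises be Bernoulli with mean $\tau/2$, except that candidate $v$ has mean $\tau/2-\tau\sqrt x/8$. The ES gap is $\sqrt x/8$, and the $\chi^2$ divergence is at most $x/16$. The losses are independent across models, so the two experiments coincide. Lemma 8 gives the lower bound $c\sqrt x$ for both experiments in all three cases.

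For the term involving $b>0$, we reduce the amplitude of the source paper's Appendix G.2 family. Put $s=(\bar b^2/x)^{1/d}$. If $s^{-p}\ge\tau$, then $b^2\lesssim x$, so $b^{1-2\gamma}x^\gamma\lesssim\sqrt x$ and the preceding bound suffices.

Otherwise, put $\xi=\bar b\,s^{p/r-1}/2\le1/2$. Let $I$ be Bernoulli with mean $s^{-p}$. Independently, let $X$ have density $1+\xi(1-2u)$ on $[0,1]$. Then $X+\xi X(1-X)$ is uniform. Set

$$H=Is\{1+X+\xi X(1-X)\},\qquad V_v=-Is\xi X(1-X),$$

and let all other model terms vanish. We have $H\ge0$, $\mathbb EH^p\le2^p$, and $\|V_v\|_{L^r}\le s^{1-p/r}\xi\le\bar b$.

All losses are nonnegative with $\alpha$-quantile zero. Direct integration gives

$$\Delta=\frac{s^{1-p}\xi}{6\tau}=\frac{\bar b^{1-2\gamma}x^\gamma}{12\tau},\qquad \chi^2(P^-\|P^\circ)=\frac{s^{-p}\xi^2}{3}=\frac x{12}.$$

Lemma 8 gives the required bound. This completes case III. In the remaining constructions, every $V_j$ is zero.

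### D.2 A Shared Distribution That Hides a Shift

**Lemma 9 (Hidden shift).** *Fix $A\ge2$ and $\bar p\in[p,2)$. For $x\le1$ and $T\ge1$, put $\epsilon=\sqrt{xT^{-\bar p}/(72A)}$. Suppose that $H\sim\eta$ satisfies $\mathbb E|H|\le A$ and*

$$\eta*\delta_T\le T^{\bar p}\eta. \tag{17}$$

*Let $\mu^\circ$ and $\mu^-$ be noise laws with $L^r$ norms at most one such that, as measures,*

$$\eta*\mu^\circ\ge\eta/A,\qquad \big|\eta*(\mu^\circ-\mu^-)-\epsilon\,\eta*\delta_T\big|\le2\epsilon\eta. \tag{18}$$

*If $T$ exceeds a constant depending only on $(A,\alpha)$, then $P^\circ=\eta*\mu^\circ$ and $P^-=\eta*\mu^-$ satisfy the two inequalities of Lemma 8 with*

$$\Delta=\frac{\epsilon T}{2\tau}=\frac{T^{1-\bar p/2}\sqrt x}{2\tau\sqrt{72A}}.$$

*Proof.* Let $\ell=d(\eta*\delta_T)/d\eta$. Then $0\le\ell\le T^{\bar p}$ and $\int\ell\,d\eta=1$. By (18),

$$\chi^2(P^-\|P^\circ)\le A\epsilon^2\int(\ell+2)^2\,d\eta\le9A\epsilon^2T^{\bar p}=x/8 .$$

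Let $q$ be an $\alpha$-quantile of $P^\circ$. Markov's inequality gives $|q|\le(A+1)/\min(\alpha,\tau)$. Evaluating both RU objectives at $q$ yields

$$\begin{aligned}
\tau\{\mathrm{ES}_\alpha(P^\circ)-\mathrm{ES}_\alpha(P^-)\}
&\ge\int(y-q)_+\,d(P^\circ-P^-)\\
&\ge\epsilon\{\mathbb E(H+T-q)_+-2\mathbb E(H-q)_+\}\\
&\ge\epsilon\{T-3(A+|q|)\}.
\end{aligned}$$

For large $T$, this is at least $\epsilon T/2$. $\square$

To obtain (17) for $T\ge2$, let $Y_T$ be geometric, with

$$\mathbb P(Y_T=l)=(1-T^{-\bar p})\,T^{-\bar pl},\qquad l=0,1,\dots$$

The law of $TY_T$ satisfies (17), and adding an independent variable preserves this property. Also,

$$\mathbb E(TY_T)^p\le T^p\,\mathbb EY_T^2\le6T^{p-\bar p}. \tag{19}$$

For Theorem 1, take $\bar p=p$ and $W=TY_T$. The next two constructions use only that $W\ge0$ has a uniformly bounded $p$th moment and that its law satisfies (17).

### D.3 Finite Noise Moments: A Rare Jump

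Take

$$H=W,\qquad \mu^\circ=(1-\epsilon)\delta_0+\epsilon\delta_T,\qquad \mu^-=\delta_0 .$$

Both inequalities in (18) hold because $\epsilon\le1/2$. The moment condition is $\epsilon T^r\le1$, which follows from

$$T\le x^{-1/(2r-\bar p)}. \tag{20}$$

With equality in (20), Lemmas 8 and 9 give regret at least $c\,x^{(r-1)/(2r-\bar p)}$ for small $x$. Since $H\ge0$, this proves the bound for both classes in case I.

### D.4 Bounded Noise: An Imitated Jump

**A smooth shared component.** Let $\operatorname{sinc}y=\sin y/y$, and let $Z$ have density

$$f(y)=c_0\{\operatorname{sinc}^4y+\operatorname{sinc}^4(y-\pi/2)\},$$

where $c_0$ normalizes $f$. Since $\sin^4y+\cos^4y\ge1/2$, we have $f(y)\asymp(1+|y|)^{-4}$. In particular, $\mathbb EZ^2<\infty$.

Differentiate $\operatorname{sinc}y=\frac12\int_{-1}^1e^{ity}\,dt$ and integrate by parts once. This shows that $|\operatorname{sinc}^{(m)}y|\le\min(1,2/|y|)$ for every $m\ge0$. The Leibniz rule then gives $|f^{(m)}(y)|\le C4^m(1+|y|)^{-4}$, with an absolute constant $C$.

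Set $H=Z+W$, with $Z$ independent of $W$. Its density is $h(y)=\mathbb Ef(y-W)$. Use $1+|y|\le(1+|y-u|)(1+|u|)$ and average over $W$ to obtain

$$|h^{(m)}(y-u)|\le C4^m(1+|u|)^4h(y)\qquad\text{for all }m\ge0\text{ and }y,u\in\mathbb R. \tag{21}$$

**Imitating the shift.** Let $m=\lceil8eT\rceil$ and $u_i=i/m$ for $0\le i<m$. Define the Lagrange extrapolation weights and their signed measure by

$$\lambda_i=\prod_{l\ne i}\frac{T-u_l}{u_i-u_l},\qquad \lambda=\sum_i\lambda_i\delta_{u_i}.$$

They satisfy $\sum_i\lambda_i=1$ and $|\lambda_i|\le(Tm)^{m-1}$. Apply the Lagrange remainder formula to $u\mapsto h(y-u)$ on $[0,T]$. By (21) and $m!\ge(m/e)^m$, for all sufficiently large $T$,

$$|h(y-T)-(\lambda*h)(y)|\le C(1+T)^4\frac{(4T)^m}{m!}h(y)\le C(1+T)^42^{-m}h(y)\le h(y). \tag{22}$$

Let $\mu^\circ$ be uniform on the $m$ nodes, and put

$$\mu^-=\mu^\circ-\epsilon(\lambda-\delta_0).$$

This measure has total mass one and support in $[0,1]$. It is nonnegative whenever $\epsilon(Tm)^m\le1$.

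For $T\ge23$, we have $m\le23T$, and hence $m\log(Tm)\le69T\log T$. Since $\epsilon\le\sqrt x$, nonnegativity holds for small $x$ whenever

$$23\le T\le\Lambda(x)/138. \tag{23}$$

Taking derivative order zero in (21) gives $h(y-u)\ge h(y)/A$ for $u\in[0,1]$ and a large constant $A$. This proves the first inequality in (18). The second follows from (22).

Choose $T=\Lambda(x)/138$. Lemmas 8 and 9 give regret at least

$$c\sqrt x\,\Lambda(x)^{1-\bar p/2}.$$

**Completion of Theorem 1.** With $\bar p=p$, Appendices D.1, D.3, and D.4 bound $\mathfrak R_{\rm ind}$ below by a constant multiple of each term in (4). The larger term is at least half their sum. Appendix D.1 also gives the synchronized lower bound. Each family has one law for $L_0=H$, so revealing that law leaves the argument unchanged. $\square$

### D.5 One Distribution for All Sample Sizes

*Proof of Theorem 2.* Take $\bar p=p'$ and

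$$W=\sum_{i\ge1}2^iY_{2^i},$$

with independent geometric variables. By (19) and Minkowski's inequality,

$$\|W\|_{L^p}\le6^{1/p}\sum_{i\ge1}2^{i(1-p'/p)}<\infty .$$

The law of $W$ satisfies (17) for every $T=2^i$, $i\ge1$. Use $H=W$ in case I and $H=Z+W$ in case II. These laws and their final scaling factors do not depend on $n$ or $K$.

Repeat Appendix D.3 or D.4 with $T$ rounded down to a power of two. For small $x$, condition (20) or (23) still holds. The regret bound changes by a factor of at most two. $\square$

## E A Lower Bound for Winsorization

*Proof of Proposition 3.* By scaling, it suffices to take $M_0=B=1$. Put $s=n^{1/(p+2)}$. Let $H=s$ with probability $s^{-p}$ and $H=0$ otherwise. Independently, let $U_1=-1$ with probability $\alpha/2$ and $U_1=0$ otherwise. All other model terms vanish.

For large $n$, every loss has $\alpha$-quantile zero. Candidate 1 is therefore best, with gap $\alpha s^{-p}/(2\tau)$.

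With probability tending to one, each sample has a fraction less than $\alpha$ of negative losses and a fraction less than $\tau$ of positive losses. The same holds in each cross-fitting fold. On this event, all empirical RU minimizers equal zero, before or after winsorization at any $T>0$.

Let $N_j$ count the positive losses of candidate $j$. Candidate 2 receives the score $(s\wedge T)N_2/(n\tau)$. Candidate 1 receives at least

$$\frac{((s-1)\wedge T)N_1}{n\tau}\ge\frac{(1-1/s)(s\wedge T)N_1}{n\tau}.$$

Thus, for every $T$, candidate 1 is rejected whenever $(N_1-N_2)/s>N_1/s^2$.

The counts $N_1$ and $N_2$ are independent binomial variables with mean $s^2$ and variance $s^2(1-s^{-p})$. Hence $(N_1-N_2)/s$ converges in distribution to $\mathsf N(0,2)$, while $N_1/s^2\to1$ in probability. The rejection probability stays bounded away from zero, so the expected regret is at least $cs^{-p}=c\,n^{-p/(p+2)}$.

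On the same event, the symmetric cross-fitted selector computes these scores from $2\lfloor n/2\rfloor$ observations and subtracts a common reference score. The same argument therefore applies to it. $\square$
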